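\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CCR}{\mathrm{CCR}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\povm}{\mathrm{povm}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Size of Gaussian approximations to $D$-extendible locally
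asymptotically normal quantum statistical models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic representation theorem of Fujiwara and Yamagata replaces a
$d$-parameter, $D$-extendible, locally asymptotically normal quantum model by a
Gaussian shift model whose number of canonical observables is not bounded in terms
of $d$. We determine how far this number can be reduced. For $r\ge\max\{d,2\}$, every
$d$-parameter quantum Gaussian shift model lies within Le Cam distance
$\exp(-\pi\sqrt{2r/d}+O(\log r))$ of a Gaussian shift model with at most $r$ canonical
observables, uniformly over the whole parameter space. In the worst case this is
optimal, including the constant in the exponent, even on the unit ball and for limits
of i.i.d.~models. For $d=1$ it remains optimal when only the outcome distributions of
POVMs have to be reproduced, in both directions. For fixed $d$, Le Cam distance $\eps$
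thus takes $(1+o(1))\,d\log^2(1/\eps)/(2\pi^2)$ observables in the worst case, whereas
$d$ suffice in classical statistics.
\end{abstract}

%----------------------------------------------------------------------
\section{Introduction}\label{sec:intro}
%----------------------------------------------------------------------

A classical locally asymptotically normal model with $d$ parameters has a limit of
dimension $d$. The $d$ components of the score are asymptotically sufficient, and the
limit laws of any sequence of statistics can be reproduced from one $d$-dimensional
normal vector \cite[Theorem 7.10]{vaart}. The size of the sample space plays no role.

The quantum situation is different. In the strong local asymptotic normality of
Gu\c{t}\u{a} and Kahn \cite{GK,KG}, the limit of the full model on $\C^N$ has $N^2-1$
canonical observables, and a submodel inherits all of them. In the weak theory
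(q-LAN) of \cite{YFG,FY20}, the square-root likelihood ratio is expanded in only $d$
observables $\Delta^{(n)}=(\Delta^{(n)}_1,\dots,\Delta^{(n)}_d)$. Fujiwara and Yamagata
showed, however, that the Gaussian limit of $\Delta^{(n)}$ may fail to represent a
convergent sequence of POVMs \cite[Example 2.1]{FY23}. They therefore enlarged
$\Delta^{(n)}$ to a \emph{$D$-extension}. This is a list $X^{(n)}$ of observables such that
$\Delta^{(n)}=F^\top X^{(n)}$ for a real matrix $F$, $X^{(n)}$ converges to a quantum
Gaussian state $N(0,\Sigma)$ with $\re\Sigma>0$, and the span of $X^{(n)}$ is
asymptotically invariant under Holevo's commutation operator \cite{holevo} in the
sense of \cite[Definition 2.2]{FY23}. A model that has such a list is called
\emph{$D$-extendible}. We use this notion only through the following result.

\begin{theorem}[{\cite[Theorem 2.4]{FY23}}]\label{thm:FY}
Let $\{\rho^{(n)}_\theta:\theta\in\Theta\subset\R^d\}$ be q-LAN and $D$-extendible at
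$\theta_0$, and put $A=(\re\Sigma)F$. Suppose that the outcome laws of POVMs $M^{(n)}$ over
$\R^s$ under $\rho^{(n)}_{\theta_0+h/\sqrt n}$ converge weakly to a law $\mathcal L_h$ for
each $h\in\R^d$. Then a single POVM on the Gaussian shift model
$\{N(Ah,\Sigma):h\in\R^d\}$ has outcome law $\mathcal L_h$ for each $h$.
\end{theorem}

This theorem yields tight bounds for regular and minimax estimators \cite{FY23}, and it
has recently been applied to tests \cite{KLY}. It places no bound on the length of
$X^{(n)}$. For an i.i.d.~model on $\C^N$, that length can be of order $N^2$ even when $d=1$.

We ask how many observables are really needed. If the limit must be reproduced
exactly, no number depending only on $d$ is enough. If an error $\eps$ in Le Cam distance
is allowed, the worst-case number for fixed $d$ is
\begin{equation}\label{eq:headline}
 (1+o(1))\,\frac{d}{2\pi^2}\,\log^2\frac1\eps\qquad(\eps\to0).
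\end{equation}
The upper bound is attained by an explicit list of observables. For an i.i.d.~model, the
list consists of the logarithmic derivatives of \cite{Yam}, which interpolate between the
symmetric and the right logarithmic derivative, taken at nodes that do not depend on the
model. The lower bound holds against every Gaussian shift model, whether or not it is
built from the original observables. For $d=1$ we prove it, with the same constant, for
the weaker comparison through POVMs in which Theorem~\ref{thm:FY} is phrased.

To our knowledge, neither a two-sided approximation of dimension-free size nor a lower
bound beyond \cite[Example 2.1]{FY23} was available. Exact reductions of quantum models,
including reductions by maps that are only positive, are studied in \cite{vLW,Yam26}.
Compression to polylogarithmically many modes is known for quantum impurity problems
\cite{BG}, and \cite{imp} obtains upper and lower bounds of order $\log^2(1/\eps)$ for bath
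correlation functions. Those results do not concern the distance between statistical
models. The root-exponential rate comes from rational approximation, where it was
discovered by Newman \cite{Newman} and sharpened in \cite{Ganelius,Stahl}, among others.
We borrow several ideas from that subject and indicate them where they are used. Our
contribution is a reduction of the statistical problem to rational approximation, in both
directions, that loses nothing in the leading term of the exponent.

Section~\ref{sec:main} states the main results, and Section~\ref{sec:prelim} collects the
tools. The theorems are proved in Section~\ref{sec:proofs} and applied to q-LAN models in
Section~\ref{sec:appl}. Section~\ref{sec:concl} lists what remains open. The lemmas are
proved in Appendix~\ref{app}.

%----------------------------------------------------------------------
\section{Main results}\label{sec:main}
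%----------------------------------------------------------------------

Throughout, $C$ and $c$ denote positive absolute constants, whose values may change from
line to line.

Let $\Sigma=V+\ii S\ge0$ be an $r\times r$ matrix with $V=\re\Sigma>0$, and let $A$ be a real
$r\times d$ matrix of rank $d$. Let $X=(X_1,\dots,X_r)$ be the canonical observables of the
von Neumann algebra $\CCR(S)$, where $S$ may be degenerate \cite[Appendix B]{FY23}. The
\emph{Gaussian shift model} $\G(A,\Sigma)$ consists of the states $\phi_h\sim N(Ah,\Sigma)$,
$h\in\R^d$, given by
\[
 \phi_h(e^{\ii\xi\cdot X})=e^{\ii\xi^\top Ah-\frac12\xi^\top V\xi},
 \qquad\text{so that}\qquad \phi_0(X_kX_j)=\Sigma_{jk}.
\]
We call $r$ the \emph{size} of the model. A classical variable counts once and a quantum
mode counts twice.

\begin{definition}[Deficiencies]
Let $\E=\{\phi_h\}$ and $\E'=\{\phi'_h\}$ be families of normal states on von Neumann algebras
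$\mathcal A$ and $\mathcal A'$, and let $H\subset\R^d$. Put
\[
 \delta_H(\E'\to\E):=\inf_\Lambda\sup_{h\in H}\|\phi'_h\circ\Lambda-\phi_h\|,\qquad
 \delta^{\povm}_H(\E'\to\E):=\sup_M\inf_{M'}\sup_{h\in H}\|\phi'_h\circ M'-\phi_h\circ M\|.
\]
Here $\Lambda:\mathcal A\to\mathcal A'$ runs over channels (normal unital completely positive
maps), and $M$, $M'$ run over POVMs over $\R$ with values in $\mathcal A$, $\mathcal A'$. The norms
are those of linear functionals and of signed measures. The maxima over the two directions
are denoted by $\dist_H(\E,\E')$, the \emph{Le Cam distance}, and by $\dist^{\povm}_H(\E,\E')$.
\end{definition}

Both deficiencies satisfy the triangle inequality, and $\delta^{\povm}_H\le\delta_H\le2$. We omit
$H$ when $H=\R^d$, and we write $\Ball$ for the closed unit ball of $\R^d$.

If $K$ is a real matrix with linearly independent columns, the observables $K^\top X$ generate
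a copy of $\CCR(K^\top SK)$, on which $\phi_h$ restricts to $N(K^\top Ah,K^\top\Sigma K)$. Our
approximations are restrictions of this kind. For $-1<t<1$, put
\begin{equation}\label{eq:J}
 \Sigma_t:=V+\ii tS=\tfrac{1+t}2\Sigma+\tfrac{1-t}2\overline\Sigma\ \ge\ (1-|t|)V,
 \qquad J(t):=A^\top\Sigma_t^{-1}A .
\end{equation}
Thus $J(0)$ is the SLD Fisher information matrix.

\begin{definition}[Truncated model]\label{def:trunc}
For an integer $m\ge1$, let
\[
 \T_m:=\bigl\{\pm\tanh\bigl(\pi(\sqrt m-\sqrt k)\bigr):k=0,1,\dots,m\bigr\}.
\]
Given $\G=\G(A,\Sigma)$, let $\mathcal K_m$ be the complex span of the columns of
$\Sigma_t^{-1}A$ for $t\in\T_m$. Since $\overline{\Sigma_t}=\Sigma_{-t}$, this space has a real
basis. Taking that basis as the columns of $K$, we set $\G_m:=\G(K^\top A,K^\top\Sigma K)$.
\end{definition}

The set $\T_m$ has $2m+1$ elements, so $\G_m$ has size at most $(2m+1)d$. The matrix $K^\top A$
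has rank $d$ because $0\in\T_m$.

\begin{theorem}[Upper bound]\label{thm:upper}
For every $d$-parameter Gaussian shift model $\G$, of any size, and every $m\ge1$,
\[
 \dist(\G,\G_m)\le C\,d\,m^3e^{-2\pi\sqrt m}.
\]
\end{theorem}

The lower bounds use the following models.

\begin{example}\label{ex:mu}
Let $\mu=\sum_kw_k\delta_{b_k}$ be a probability measure on $(0,1)$ with finite support. Let
$\G_\mu$ be the one-parameter model
\[
 \bigotimes_k N\left(\begin{pmatrix}\sqrt{w_k}\,h\\0\end{pmatrix},
 \begin{pmatrix}1&-\ii\sqrt{b_k}\\ \ii\sqrt{b_k}&1\end{pmatrix}\right),
\]
in which one signal is spread over thermal modes of different temperatures. Let $\G_\mu^d$ be the
product of $d$ copies of $\G_\mu$, one for each coordinate of $h\in\R^d$. For this model
\begin{equation}\label{eq:j}
 J(t)=j_\mu(t^2)\,I,\qquad\text{where}\quad j_\mu(z):=\int\frac{\mu(db)}{1-zb}.
\end{equation}
We shall see in Section~\ref{sec:appl} that $\G^d_\mu$ is the limit of a faithful
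finite-dimensional i.i.d.~model.
\end{example}

\begin{theorem}[Lower bound for channels]\label{thm:lower}
For all $r\ge d\ge1$ there is a measure $\mu$ as in Example~\ref{ex:mu} such that every
$d$-parameter Gaussian shift model $\G'$ of size at most $r$ satisfies
\[
 \dist_\Ball(\G_\mu^d,\G')\ge c\,r^{-2}e^{-\pi\sqrt{2r/d}}.
\]
\end{theorem}

Theorem~\ref{thm:FY} transfers one POVM at a time and does not require a channel. One might
hope that this freedom permits a smaller model. For one parameter it does not, to leading
order.

\begin{theorem}[Lower bound for POVMs]\label{thm:povm}
Let $d=1$. For every $r\ge1$ there is a measure $\mu$ as in Example~\ref{ex:mu} such that every
one-parameter Gaussian shift model $\G'$ of size at most $r$ satisfies
\[
 \dist^{\povm}_\Ball(\G_\mu,\G')\ge c\,r^{-4}e^{-\pi\sqrt{2r}}.
\]
\end{theorem}

\begin{corollary}[Optimal accuracy for a given size]\label{cor:rate}
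Let $\Ball\subset H\subset\R^d$ and $r\ge\max\{d,2\}$. Then
\[
 \sup_{\G}\ \inf_{\G'}\ \dist_H(\G,\G')=\exp\bigl(-\pi\sqrt{2r/d}+O(\log r)\bigr),
\]
where $\G$ runs over all $d$-parameter Gaussian shift models, $\G'$ runs over those of size at
most $r$, and the implied constant is absolute. For $d=1$ the same holds for $\dist^{\povm}_H$.
\end{corollary}

\begin{proof}
The lower bounds are Theorems~\ref{thm:lower} and~\ref{thm:povm}. The upper bound is trivial for
$r<3d$. Otherwise apply Theorem~\ref{thm:upper} with $m=\lfloor(r/d-1)/2\rfloor$, for which
$dm^3\le r^3$ and $2\pi\sqrt m\ge\pi\sqrt{2r/d}-C$.
\end{proof}

Solving for $r$ gives \eqref{eq:headline}.

\begin{remark}
A lower bound on the size has to use both directions. Indeed, \eqref{eq:J} gives
$J(t)\le2J(0)/(1-t^2)$, and the right side is the function $J$ of a model of $d$ pure modes. By
Lemma~\ref{lem:compare} below, this model of size $2d$ simulates $\G$ arbitrarily well. It has
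twice the SLD Fisher information of $\G$, so it cannot replace $\G$ in the study of efficiency.
\end{remark}

%----------------------------------------------------------------------
\section{Preliminaries}\label{sec:prelim}
%----------------------------------------------------------------------

We need a way to construct channels, quantities that are stable when the deficiency is small,
and some estimates for rational functions. The proofs of all lemmas in this section are given in
Appendix~\ref{app}. Primes and subscripts on $A$, $\Sigma$, $J$, and so on refer to the model that
carries the same mark.

\subsection{Comparison of Gaussian shift models}

For $\G=\G(A,\Sigma)$ and $\eps>0$, let $\G^{[\eps]}:=\G(A,\Sigma+\eps V)$.

\begin{lemma}[Cost of noise]\label{lem:noise}
If $\G$ has size $r$, then the states of $\G$ and $\G^{[\eps]}$ with the same parameter $h$ differ
in norm by at most $r\eps$.
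\end{lemma}

\begin{lemma}[Comparison]\label{lem:compare}
Let $\G$ and $\G'$ be $d$-parameter Gaussian shift models. If $J'(t)\ge J(t)$ for all
$t\in(-1,1)$, then $\delta(\G'\to\G)=0$.
\end{lemma}

The matrices $J(t)$ come from monotone metrics in the sense of Petz \cite{Petz}. For $d=1$, the
linear algebra behind Lemma~\ref{lem:compare} is essentially Ameur's theorem that Hilbert couples
are exact Calder\'on couples \cite{Ameur}. We include a short proof for all $d$.

\subsection{Stability of Bayes risks}

In this subsection $0<\eps\le e^{-1}$ and $L:=\log(1/\eps)$.

\begin{lemma}[Stability under channels]\label{lem:stable}
Let $x=1/(4(d+L))$ and $W(t):=(I+xJ(t))^{-1}$. If $\delta_\Ball(\G'\to\G)<\eps$, then
\[
 W'(t)\le W(t)+C\eps L\Bigl(I+\frac{W(t)}{1-|t|}\Bigr)\qquad(-1<t<1).
\]
\end{lemma}

The proof uses the Kadison--Schwarz inequality for operators that are not normal, which is not
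available when only POVMs are transferred. For $d=1$ we use an ordinary estimation problem
instead. Let $\mathcal B(x)$ be the infimum, over POVMs with bounded real outcomes, of the mean
square error for estimating $h^2/x-1$ under the prior $h\sim N(0,x)$.

After a real linear change of the canonical observables we may assume $V=I$. Then $A$ is a vector
$a$, and $0\le S^\top S\le I$. The \emph{spectral measure} of the model is the spectral measure $\mu$
of $S^\top S$ at $a$, so that $j_\mu(z)=a^\top(I-zS^\top S)^{-1}a$. The spectral measure of $\G_\mu$ is
$\mu$. For any nonzero finite measure $\mu$ on $[0,1]$, put
\begin{equation}\label{eq:Phi}
 \Phi_\mu(x):=\frac1\pi\int_0^\pi
 \left|\frac{j_\mu(e^{\ii\vartheta})}{1+xj_\mu(e^{\ii\vartheta})}\right|^2d\vartheta\qquad(x>0).
\end{equation}
Since $\re j_\mu\ge0$ on the unit circle, the integrand is at most $x^{-2}$. By dominated
convergence, $\Phi_\mu(x)$ is weakly continuous in $\mu$ for each $x$. A rational function is said to
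have degree at most $\nu$ if its numerator and denominator do.

\begin{lemma}[Bayes risk for the squared parameter]\label{lem:bayes}
A one-parameter Gaussian shift model of size $r$ with spectral measure $\mu$ satisfies
$\mathcal B(x)=2-2x^2\Phi_\mu(x)$. Moreover, $\Phi_\mu$ is a real rational function of degree at most
$r/2+2$.
\end{lemma}

The proof combines Personick's description of Bayes estimators \cite{Personick} with the fact that
SLDs of Gaussian states are quadratic \cite{Monras}.

\begin{lemma}[Stability under POVMs]\label{lem:stable2}
If $d=1$ and $\delta^{\povm}_\Ball(\G'\to\G)<\eps$, then
$\mathcal B'(x)\le\mathcal B(x)+C\eps L^2$ for $0<x\le1/(2L)$.
\end{lemma}

\subsection{Rational approximation}

The first estimate goes back to Newman \cite{Newman}.

\begin{lemma}[Newman's integral bound]\label{lem:newman}
Every nonzero complex polynomial $q$ of degree at most $N$ satisfies
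\[
 \int_0^\infty\log^+\left|\frac{q(p)}{q(-p)}\right|\frac{dp}p\le\frac{\pi^2N}2 .
\]
\end{lemma}

The nodes $\T_m$ are spaced like those of Ganelius \cite{Ganelius}. We need the following one-sided
property of them.

\begin{lemma}[One-sided approximation]\label{lem:onesided}
There is an absolute constant $C_0$ such that the following holds with
$\eps_m:=C_0m^2e^{-2\pi\sqrt m}$. For every $m\ge1$ and $t\in(-1,1)$, some real linear combination
$f$ of the functions $\beta\mapsto(1-s\beta)^{-1}$, $s\in\T_m$, satisfies
\begin{equation}\label{eq:onesided}
 2f(\beta)-(1-t\beta)f(\beta)^2\ge\frac1{1+\eps_m-t\beta}\qquad(-1\le\beta\le1).
\end{equation}
\end{lemma}

The last lemma is a lower bound of the kind known for powers of $x$ \cite{Stahl}. We need it under a
one-sided hypothesis on the density, and with explicit dependence on the exponent. Its proof starts
from a standard identity for multipoint Pad\'e approximation (cf.~\cite{GL}).

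\begin{lemma}[Lower bound for Stieltjes transforms]\label{lem:stieltjes}
Let $1<\gamma<2$, $\kappa>0$, $0<x_0\le1$, and let $\nu\ge0$ be an integer. Let $\sigma$ be integrable
on $(0,1)$ with $\sigma(y)\ge\kappa y^{\gamma-2}$. Then there is a finite set
$\mathcal X\subset(0,x_0]$ such that every real rational function $R$ of degree at most $\nu$, with no
pole in $\mathcal X$, satisfies
\[
 \max_{x\in\mathcal X}\ x^2\left|\int_0^1\frac{\sigma(y)\,dy}{x+y}-R(x)\right|
 \ge\frac{c\,\kappa\,x_0^2}{\nu+2}\,e^{-2\pi\sqrt{\gamma(\nu+2)}} .
\]
\end{lemma}

%----------------------------------------------------------------------
\section{Proofs of Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:povm}}
\label{sec:proofs}
%----------------------------------------------------------------------

\subsection{Proof of Theorem \ref{thm:upper}}

In Step 1 we show that $\G_m$ simulates a slightly noisy version of $\G$. The cost of this noise is
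proportional to the size of $\G$, and in Step 2 we remove that dependence.

\subsubsection*{Step 1}

A real linear change of the canonical observables affects neither $J$, nor the observables retained in
$\G_m$, nor the operation $\G\mapsto\G^{[\eps]}$. We may therefore assume $V=I$. Then $\Sigma_t=I-tB$,
where $B:=-\ii S$ is Hermitian with spectrum in $[-1,1]$. The space $\mathcal K_m$ is a rational Krylov
space for $B$, of the kind used to evaluate matrix functions \cite{BR}.

Let $J_m$ be the function \eqref{eq:J} of $\G_m$. For $u\in\C^d$,
\[
 u^*J_m(t)u=\max_{\xi\in\mathcal K_m}\bigl\{2\re\xi^*Au-\xi^*\Sigma_t\xi\bigr\}.
\]
Take $f$ from Lemma~\ref{lem:onesided} and choose $\xi=f(B)Au\in\mathcal K_m$. Functional calculus
gives
\[
 J_m(t)\ge A^\top\bigl\{2f(B)-(I-tB)f(B)^2\bigr\}A\ge A^\top(\Sigma_t+\eps_mI)^{-1}A .
\]
The last expression is the function \eqref{eq:J} of $\G^{[\eps_m]}$. By Lemma~\ref{lem:compare},
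\begin{equation}\label{eq:dominate}
 \delta(\G_m\to\G^{[\eps_m]})=0 .
\end{equation}

\subsubsection*{Step 2}

Restricting $\G^{[\eps_m]}$ to the observables that define $\G_{2m}$ gives $(\G_{2m})^{[\eps_m]}$, a model
of size at most $5md$. Let $r$ be the size of $\G$. By \eqref{eq:dominate} and Lemma~\ref{lem:noise},
\[
 \delta(\G_m\to\G_{2m})\le5md\,\eps_m\qquad\text{and}\qquad\delta(\G_m\to\G)\le r\eps_m
\]
for all $m$. Hence, for every $N$,
\[
 \delta(\G_m\to\G)\le\sum_{k=0}^{N-1}5\cdot2^kmd\,\eps_{2^km}+r\eps_{2^Nm}.
\]
The last term vanishes as $N\to\infty$. The sum is at most
\[
 5C_0\,d\,m^3e^{-2\pi\sqrt m}\sum_{k\ge0}8^ke^{-2\pi(2^{k/2}-1)}=C\,d\,m^3e^{-2\pi\sqrt m}.
\]
Finally $\delta(\G\to\G_m)=0$, because $\G_m$ is a restriction of $\G$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

In Step 1 we show that a model close to $\G^d_\mu$ gives a rational approximation of
$(1-t^2)^{-1/2}I$. In Step 2 we apply Newman's argument to a determinant, which produces the factor $d$.

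Put $\eps:=c_0r^{-2}e^{-\pi\sqrt{2r/d}}$ and $L:=\log(1/\eps)$, where the absolute constant
$c_0\in(0,e^{-1})$ is fixed at the end. The arcsine law on $(0,1)$ has $j(z)=(1-z)^{-1/2}$. Approximating
it weakly, we find $\mu$ as in Example~\ref{ex:mu} such that
\begin{equation}\label{eq:arcsine}
 \bigl|\sqrt{1-t^2}\,j_\mu(t^2)-1\bigr|\le\eps\qquad\text{for }t=\tanh y,\ |y|\le L/2 .
\end{equation}
Suppose that $\G'=\G(A',\Sigma')$ has size at most $r$ and that $\dist_\Ball(\G^d_\mu,\G')<\eps$.

\subsubsection*{Step 1}

Let $x$ be as in Lemma~\ref{lem:stable}, and write $j=j_\mu(t^2)$ and $w=(1+xj)^{-1}$. For $\G^d_\mu$ we
have $W(t)=wI$. Since $1\le j\le(1-|t|)^{-1}$, we also have $1\le2w/(1-|t|)$. Lemma~\ref{lem:stable},
applied in both directions, therefore gives
\[
 W'(t)\le(1+\eta)wI\quad\text{and}\quad(1-\eta)wI\le(1+\eta)W'(t),
 \qquad\text{where }\eta:=\frac{C\eps L}{1-|t|}.
\]
If $\eta\le1/2$, inversion gives $\|W'(t)^{-1}-w^{-1}I\|\le4\eta/w$, that is,
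\begin{equation}\label{eq:Jclose}
 \|J'(t)-jI\|\le4\eta\,(x^{-1}+j)\le8\eta j/x .
\end{equation}
Write $t=\tanh y$, so that $(1-|t|)^{-1}\le e^{2|y|}$, and put $Z(y):=\sqrt{1-t^2}\,J'(t)\ge0$. Define
$\lambda$ by
\[
 e^{-\lambda}=C_1\eps L(d+L),
\]
with a large absolute constant $C_1\ge1$. Then $\lambda\le L$, and $\eta\le1/2$ whenever $2|y|\le\lambda$.
Combining \eqref{eq:arcsine} and \eqref{eq:Jclose}, we obtain
\begin{equation}\label{eq:Z}
 \|Z(y)-I\|\le e^{2|y|-\lambda}\qquad(2|y|\le\lambda).
\end{equation}

\subsubsection*{Step 2}

The polynomial
\[
 q(p):=\det\bigl(p^2\Sigma'+2pA'A'^\top+\overline{\Sigma'}\bigr)
\]
has degree at most $2r$ and is positive for $p>0$. With $p=e^y$ and
$P:=\frac12(p\Sigma'+p^{-1}\overline{\Sigma'})=\Sigma'_t/\sqrt{1-t^2}$, we have $Z(y)=A'^\top P^{-1}A'$ and
$\det(I\pm Z(y))=\det(P\pm A'A'^\top)/\det P$. By \eqref{eq:Z},
\[
 \left|\frac{q(-p)}{q(p)}\right|=\frac{|\det(I-Z(y))|}{\det(I+Z(y))}\le e^{d(2|y|-\lambda)}
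 \qquad(2|y|\le\lambda).
\]
If $\lambda>0$, Lemma~\ref{lem:newman} now gives
\[
 \frac{d\lambda^2}2=d\int_{-\lambda/2}^{\lambda/2}(\lambda-2|y|)\,dy\le\pi^2r .
\]
Thus $\lambda\le\pi\sqrt{2r/d}$ in every case, which means that $C_1c_0r^{-2}L(d+L)\ge1$. But $d\le r$ and
$L\le C\sqrt r\log(1/c_0)$, so the left side is at most $Cc_0\log^2(1/c_0)$. For a small absolute constant
$c_0$ this is a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:povm}}

We replace the arcsine law by a beta law that puts more weight on almost pure modes. In Step 1 we write
its function $\Phi$ as a Stieltjes transform, up to one simple pole. In Step 2 we compare it with the
rational function of a small model.

\subsubsection*{Step 1}

Put $\gamma:=1+1/(2\sqrt r)$ and $\alpha:=1/\gamma$. Let $\mu_\alpha$ be the beta law with parameters
$(\alpha,1-\alpha)$. Its moments are the Taylor coefficients of $(1-z)^{-\alpha}$, so $j_{\mu_\alpha}=1/w$ with
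$w(z):=(1-z)^\alpha$. Fix $x>0$ and consider, with principal branches,
\[
 f(z):=\frac1{z\,w(z)\,\{(-z)^{-\alpha}-1\}\,\{x+w(z)\}} .
\]
This function is holomorphic in the open upper half-disc, and extends continuously to its boundary
except at $0$ and $\pm1$. It is $O(|z|^{\alpha-1})$ at $0$ and $O(|1-z|^{-\alpha})$ at $1$. It is real on
$(-1,0)$, and it has a simple pole at $-1$ with residue $-1/\{\alpha2^\alpha(x+2^\alpha)\}$.

On the upper unit semicircle $w(z)(-z)^{-\alpha}=\overline{w(z)}$, and hence
\[
 2\re\{zf(z)\}=2\re\frac1{(\overline w-w)(x+w)}=\frac1{|x+w|^2}.
\]
It follows that $\Phi_{\mu_\alpha}(x)=\frac2\pi\int\im\{f(z)\,dz\}$, taken along the semicircle from $1$ to
$-1$. Apply Cauchy's theorem to the half-disc, indented by a quarter circle at $-1$. This gives
\begin{align*}
 \Phi_{\mu_\alpha}(x)+\frac1{\alpha2^\alpha(x+2^\alpha)}
 &=-\frac2\pi\int_0^1\im f(b+\ii0)\,db\\
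 &=\frac{2\sin\pi\alpha}\pi\int_0^1
   \frac{b^{\alpha-1}\,db}{|e^{\ii\pi\alpha}-b^\alpha|^2\,w(b)\,\{x+w(b)\}} .
\end{align*}
Substitute $y=w(b)$, so that $|db|=\gamma y^{\gamma-1}dy$. Since $b^{\alpha-1}\ge1$ and
$|e^{\ii\pi\alpha}-b^\alpha|\le2$, we obtain
\begin{equation}\label{eq:stieltjes}
 \Phi_{\mu_\alpha}(x)+\frac1{\alpha2^\alpha(x+2^\alpha)}=\int_0^1\frac{\sigma(y)\,dy}{x+y},
 \qquad\sigma(y)\ge\kappa y^{\gamma-2},\qquad\kappa:=\frac{\sin\pi\alpha}{2\pi}\ge\frac c{\sqrt r},
\end{equation}
with an integrable function $\sigma$ that does not depend on $x$.

\subsubsection*{Step 2}

Put $\eps:=c_0r^{-4}e^{-\pi\sqrt{2r}}$ with $c_0\in(0,e^{-1})$, and $L:=\log(1/\eps)$. Let $\mathcal X$ be the set
given by Lemma~\ref{lem:stieltjes} for $x_0=1/(2L)$ and $\nu=\lfloor r/2\rfloor+3$. By weak continuity, there
is a measure $\mu$ as in Example~\ref{ex:mu} with $x^2|\Phi_\mu(x)-\Phi_{\mu_\alpha}(x)|\le\eps$ on $\mathcal X$.

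Suppose that $\G'$ has size at most $r$ and spectral measure $\mu'$, and that
$\dist^{\povm}_\Ball(\G_\mu,\G')<\eps$. Lemmas~\ref{lem:bayes} and~\ref{lem:stable2} give
\[
 x^2|\Phi_{\mu_\alpha}(x)-\Phi_{\mu'}(x)|\le C\eps L^2\qquad(x\in\mathcal X).
\]
The function $R(x):=\Phi_{\mu'}(x)+1/\{\alpha2^\alpha(x+2^\alpha)\}$ is rational of degree at most $\nu$, and it
is finite for $x>0$. Also $2\pi\sqrt{\gamma(\nu+2)}\le\pi\sqrt{2r}+C$. Thus \eqref{eq:stieltjes} and
Lemma~\ref{lem:stieltjes} yield
\[
 \eps L^2\ge c\,r^{-3/2}L^{-2}e^{-\pi\sqrt{2r}} .
\]
Since $L\le C\sqrt r\log(1/c_0)$, this implies $c_0\log^4(1/c_0)\ge c$. That is false for a small absolute
constant $c_0$. \qed

%----------------------------------------------------------------------
\section{Applications}\label{sec:appl}
%----------------------------------------------------------------------

\subsection{Representation theorem with few observables}

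\begin{corollary}[Approximate representation theorem]\label{cor:rep}
Let a $d$-parameter model be q-LAN and $D$-extendible at $\theta_0$, with $D$-extension $X^{(n)}$, and let
$m\ge1$. There is a real matrix $K$ with at most $(2m+1)d$ columns that has the following properties.
\begin{itemize}
\item[(i)] The span of $K^\top X^{(n)}$ contains $\Delta^{(n)}_1,\dots,\Delta^{(n)}_d$.
\item[(ii)] For every sequence of POVMs with limit laws $\mathcal L_h$ as in Theorem~\ref{thm:FY}, there is a
POVM $M$ on the model $\hat\phi_h\sim N(K^\top Ah,K^\top\Sigma K)$ such that
\[
 \sup_{h\in\R^d}\|\hat\phi_h\circ M-\mathcal L_h\|\le C\,d\,m^3e^{-2\pi\sqrt m}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
Take $K$ from Definition~\ref{def:trunc}. Its range contains the columns of $V^{-1}A=F$, which proves (i).
For (ii), compose the POVM of Theorem~\ref{thm:FY} with a channel given by Theorem~\ref{thm:upper}.
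\end{proof}

The bound depends neither on the Hilbert spaces nor on the spectra of the states. For an i.i.d.~model, the
observables can be written down without computing a $D$-extension. Let $\rho=\rho_{\theta_0}$, and let
$X_1,\dots,X_r$ be centered observables that form a basis of a space that contains the SLDs and is invariant
under the commutation operator. Their normalized sums form a $D$-extension \cite[Theorem C.1]{FY23}. If
$\xi$ is the $k$th column of $\Sigma_t^{-1}A$, then $Y=\xi\cdot X$ solves
\begin{equation}\label{eq:LD}
 \partial_k\rho=\tfrac{1+t}2\,\rho Y+\tfrac{1-t}2\,Y\rho .
\end{equation}
Indeed, by invariance both sides have the form $\frac12(\rho Z+Z\rho)$ with $Z$ in the complex span of $X$. By
$\Sigma_t\xi=Ae_k$, they have the same trace against each $X_j$. So $Y$ is one of the logarithmic derivatives
of \cite{Yam}. One may therefore take for $K^\top X^{(n)}$ a basis of the normalized sums of the real and
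imaginary parts of the solutions of \eqref{eq:LD}, for $t\in\T_m$ and $1\le k\le d$.

\subsection{Optimality for i.i.d.~models}

For $\mu=\sum_kw_k\delta_{b_k}$ as in Example~\ref{ex:mu}, put $v_k=\sqrt{w_k/b_k}$ and
\begin{equation}\label{eq:iid}
 \rho_\theta:=\bigotimes_{l=1}^d\bigotimes_k\frac12
 \Bigl\{I+\sqrt{b_k}\bigl(\cos(v_k\theta^l)\,\sigma_z+\sin(v_k\theta^l)\,\sigma_x\bigr)\Bigr\}.
\end{equation}
This model is smooth and faithful. At $\theta=0$ the $k$th qubit has SLD $\sqrt{w_k}\,\sigma_x$. The normalized
sums of the matrices $\sigma_x,\sigma_y$ of all the qubits form a $D$-extension, with limit model $\G^d_\mu$. Let
$\E_n:=\{\rho_{h/\sqrt n}^{\otimes n}\}$.

Gu\c{t}\u{a} and Kahn \cite{GK} proved the following for a qubit state with distinct eigenvalues. The model of
$n$ copies, rotated through $n^{-1/2}$ times the local parameter, converges to the corresponding displaced
thermal model in Le Cam distance, on every bounded set of local parameters. Applied to each factor of
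\eqref{eq:iid}, this gives
\begin{equation}\label{eq:GK}
 \dist_H(\E_n,\G^d_\mu)\to0\qquad\text{for every bounded }H .
\end{equation}

\begin{corollary}[Optimality]\label{cor:opt}
\begin{itemize}
\item[(i)] For $r\ge d$ there is a model \eqref{eq:iid} such that
\[
 \liminf_{n\to\infty}\ \inf_{\G'}\ \dist_\Ball(\E_n,\G')\ge c\,r^{-2}e^{-\pi\sqrt{2r/d}},
\]
where $\G'$ runs over the Gaussian shift models of size at most $r$.
\item[(ii)] For $d=1$ and $r\ge1$ there is a model \eqref{eq:iid} with the following property. Let $\G'$ be a
Gaussian shift model of size at most $r$. Suppose that every family of limit laws on $\R$ of POVMs on $\E_n$ is
within $\eps$ in norm, for all $|h|\le1$, of the outcome laws of some POVM on $\G'$, and conversely. Then
$\eps\ge c\,r^{-4}e^{-\pi\sqrt{2r}}$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:lower}, \eqref{eq:GK} and the triangle inequality. For (ii), take $\mu$
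from Theorem~\ref{thm:povm}. By \eqref{eq:GK} and a diagonal argument, one sequence of channels carries
$\rho^{\otimes n}_{h/\sqrt n}$ to $\phi_h$ in the limit for every $h$. Hence the outcome laws of any POVM on
$\G_\mu$ form a family of limit laws. By Theorem~\ref{thm:FY} there are no other such families. The hypothesis
thus gives $\dist^{\povm}_\Ball(\G_\mu,\G')\le\eps$.
\end{proof}

The converse hypothesis in (ii) holds automatically when $\G'$ is a restriction of $\G_\mu$. For $d=1$, the
error in Corollary~\ref{cor:rep} therefore cannot be improved by more than a factor polynomial in $m$.

%----------------------------------------------------------------------
\section{Conclusions}\label{sec:concl}
%----------------------------------------------------------------------

The example of Fujiwara and Yamagata shows that the $d$ scores of a q-LAN model need not be asymptotically
sufficient. For $D$-extendible models we have measured how much must be added. In the worst case, Le Cam
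distance $\eps$ from the limit takes about $d\log^2(1/\eps)/(2\pi^2)$ canonical observables, and one universal
choice of nodes attains this number. For $d=1$, the Bayes risks for estimating $h^2$ under centered normal
priors already force it.

Three questions remain. First, Theorem~\ref{thm:povm} is proved only for $d=1$, and we do not know whether the
exponent $\pi\sqrt{2r/d}$ is also optimal for $\dist^{\povm}$ when $d\ge2$. Second, our upper and lower bounds
differ by a power of $r$. Third, we let $n\to\infty$ before $r\to\infty$. It would be useful to know from which
sample size the observables \eqref{eq:LD} are approximately sufficient, and how that size depends on the
dimension of the Hilbert space.

\appendix
\section*{Appendix}

%----------------------------------------------------------------------
\section{Proofs of Lemmas in Section \ref{sec:prelim}}\label{app}
%----------------------------------------------------------------------

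\subsection{Proof of Lemma \ref{lem:noise}}

We may assume $V=I$. Since shifts are automorphisms, we may also assume $h=0$. Shifting the mean of $X_k$ by $s$
turns $\phi_0$ into
\[
 Z\mapsto\phi_0(R_sZR_s),\qquad R_s:=\exp(sX_k/2-s^2/4),
\]
as one checks on Weyl operators (cf.~\cite[(4.1)]{FY23}). The observable $X_k$ is standard normal under
$\phi_0$. Hence $R_s$, $\partial_sR_s$ and $\partial_s^2R_s$ have $L^2$ norms $1$, $1/2$ and $\sqrt3/4$ for every
$s$, and
\[
 |\partial_s^2\phi_0(R_sZR_s)|\le\Bigl(\tfrac{\sqrt3}2+\tfrac12\Bigr)\|Z\|\le2\|Z\| .
\]
By Taylor's formula, a random shift $s\sim N(0,\eps)$ changes $\phi_0$ by at most $\eps$ in norm. The state
$N(0,\Sigma+\eps I)$ is obtained by composing $r$ such random shifts, one for each $k$. Each of them is a
contraction, so a telescoping sum gives the bound $r\eps$. \qed

\subsection{Proof of Lemma \ref{lem:compare}}

Let $r$ and $r'$ be the sizes of $\G$ and $\G'$, and assume $V=I$. Let $U$ range over the affine space of complex
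$r\times r'$ matrices with $UA'=A$. Let $Y=(Y_+,Y_-)$ range over the compact convex set of pairs of nonnegative
$r\times r$ matrices with $\Tr(Y_++Y_-)=1$. The function
\[
 \Psi(U,Y):=\Tr Y_+(U\Sigma'U^*-\Sigma)+\Tr Y_-(U\overline{\Sigma'}U^*-\overline\Sigma)
\]
is convex in $U$ and linear in $Y$. We claim that $\inf_U\Psi(U,Y)\le0$ for every $Y$.

Suppose first that $Y_\pm>0$. By simultaneous diagonalization, there are a basis $\{v_k\}$ of $\C^r$ and numbers
$t_k\in(-1,1)$ such that $Y_\pm=\sum_k\frac{1\pm t_k}2v_kv_k^*$. Put $u_k:=A^\top v_k$, and define $U$ by
\[
 U^*v_k:=(\Sigma'_{t_k})^{-1}A'J'(t_k)^{-1}u_k .
\]
Then $A'^\top U^*v_k=A^\top v_k$ for all $k$, so $UA'=A$. Moreover,
\[
 \Psi(U,Y)=\sum_k\bigl\{u_k^*J'(t_k)^{-1}u_k-v_k^*\Sigma_{t_k}v_k\bigr\}
 \le\sum_kv_k^*\bigl\{AJ(t_k)^{-1}A^\top-\Sigma_{t_k}\bigr\}v_k\le0 .
\]
The last step holds because $\Sigma_t^{-1/2}AJ(t)^{-1}A^\top\Sigma_t^{-1/2}$ is a projection. The function
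$Y\mapsto\inf_U\Psi(U,Y)$ is finite and concave. Its value at any $Y$ is therefore at most its lower limit along
a segment that approaches $Y$ from a strictly positive pair. This proves the claim.

By the minimax theorem, for every $\eta>0$ there is a matrix $U$ with $UA'=A$ and
\[
 U\Sigma'U^*<\Sigma+\eta I,\qquad U\overline{\Sigma'}U^*<\overline\Sigma+\eta I .
\]
The second inequality says that $\overline U$ satisfies the first. By convexity, so does $\re U$. We may thus take
$U$ real.

Now adjoin to $\G'$ an ancilla in the state $N(0,\Sigma+\eta I-U\Sigma'U^\top)$, with canonical observables $X''$,
and restrict to the linearly independent observables $UX'+X''$. This is a channel that turns $\G'$ into
$\G^{[\eta]}$. By Lemma~\ref{lem:noise}, $\delta(\G'\to\G)\le r\eta$. Since $\eta$ is arbitrary, the lemma
follows. \qed

\subsection{Proof of Lemma \ref{lem:stable}}\label{app:stable}

Let $g\sim N(0,I)$ be a classical random vector in $\R^d$, and let $h=\sqrt x\,g$. For a function $Z=Z(g)$ with
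values in $\CCR(S)$, put
\[
 \omega(Z):=\mathbb E\,\phi_h(Z(g)),\qquad
 \|Z\|_t^2:=\tfrac{1+t}2\,\omega(ZZ^*)+\tfrac{1-t}2\,\omega(Z^*Z).
\]
These expressions extend to polynomials in $X$ and $g$. Define $\omega'$ and $\|\cdot\|'_t$ in the same way from
$\G'$. We first show that, for $u\in\C^d$ and $W=W(t)$,
\begin{equation}\label{eq:Wrisk}
 u^*Wu=\|\xi\cdot X-u\cdot g\|_t^2=\inf_{Z\in\CCR(S)}\|Z-u\cdot g\|_t^2,
 \qquad\text{where }\xi:=\sqrt x\,\Sigma_t^{-1}AWu .
\end{equation}
Since $\sqrt xA^\top\xi=u-Wu$, the residual is
\[
 Y:=\xi\cdot X-u\cdot g=\xi\cdot(X-Ah)-(Wu)\cdot g .
\]
Therefore $\|Y\|_t^2=\xi^*\Sigma_t\xi+|Wu|^2=u^*Wu$. For real $\eta$, the inner product of $\eta\cdot X$ with $Y$ is
$\eta^\top(\Sigma_t\xi-\sqrt xAWu)=0$. The state $\omega$ is centered Gaussian, so Wick's formula gives
\[
 \omega(Ye^{\ii\eta\cdot X})=\ii\,\omega(Y\,\eta\cdot X)\,\omega(e^{\ii\eta\cdot X}),
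\]
and similarly in the opposite order. Thus $Y$ is orthogonal to all Weyl operators, and by $\sigma$-weak density to
$\CCR(S)$. Since $\xi\cdot X$ lies in the closure of $\CCR(S)$, this proves \eqref{eq:Wrisk}.

Next let $\Lambda$ be a channel with $\|\phi'_h\circ\Lambda-\phi_h\|\le\eps$ on $\Ball$. We have
\[
 \Pr(|h|>1)\le e^{-1/(4x)}\,\mathbb E\,e^{|g|^2/4}=e^{-d-L}2^{d/2}\le\eps,
\]
and so $\|\omega'\circ\Lambda-\omega\|\le3\eps$. Put
\[
 v^2:=|u|^2+\frac{u^*Wu}{1-|t|}.
\]
The real and imaginary parts of $\xi\cdot X$ and of $u\cdot g$ are four centered normal observables under $\omega$.
Each has variance at most $v^2$, because $\xi^*V\xi\le u^*Wu/(1-|t|)$ and $|\sqrt xA^\top\xi|\le|u|$.

Clip each of the four at $\pm2v\sqrt L$. Let $Z$ and $\tilde u$ be the resulting bounded versions of $\xi\cdot X$ and
$u\cdot g$. A standard normal variable $\zeta$ satisfies $\mathbb E(|\zeta|-s)_+^2\le e^{-s^2/2}$ for $s\ge0$. Hence
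each clipping causes an error of at most $v\eps$ in $\|\cdot\|_t$. The operator norm of $Z-\tilde u$ is at most
$8v\sqrt L$. The Kadison--Schwarz inequality, applied for each value of $g$, now gives
\[
 \bigl(\|\Lambda(Z)-\tilde u\|'_t\bigr)^2\le\|Z-\tilde u\|_t^2+192\,\eps Lv^2
 \le\bigl(\sqrt{u^*Wu}+4v\eps\bigr)^2+192\,\eps Lv^2 .
\]
By \eqref{eq:Wrisk} for $\G'$, we have $\sqrt{u^*W'u}\le\|\Lambda(Z)-\tilde u\|'_t+2v\eps$. Since $u^*Wu\le v^2$ and
$\eps\le\eps L\le1$, squaring gives $u^*W'u\le u^*Wu+C\eps Lv^2$. \qed

\subsection{Proof of Lemma \ref{lem:bayes}}

Put $\Gamma:=S^\top S=-S^2$ and $V_x:=I+xaa^\top$. Let $\mathcal Q$ be the real span of the vectors $\Gamma^ka$, $k\ge0$.
The nonzero eigenvalues of $\Gamma$ have even multiplicity, so $\dim\mathcal Q\le r/2+1$. Since $\Gamma^kS$ is
skew-symmetric, $S\mathcal Q$ is orthogonal to $\mathcal Q$.

The space $\mathcal Q$ is invariant under $\Gamma$ and $V_x$, and $V_x-\Gamma$ is strictly positive on it. Indeed, a null
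vector is fixed by $\Gamma$ and orthogonal to $a$, and hence orthogonal to $\mathcal Q$. So $V_x^{-1}\Gamma$ has spectral
radius less than $1$ on $\mathcal Q$. The equation
\begin{equation}\label{eq:lyap}
 V_xNV_x-\Gamma N\Gamma=aa^\top
\end{equation}
therefore has a unique solution among the symmetric operators on $\mathcal Q$, namely
\[
 N=\sum_{k\ge0}v_kv_k^\top,\qquad v_k:=(V_x^{-1}\Gamma)^kV_x^{-1}a .
\]
By the Sherman--Morrison formula,
\[
 \sum_{k\ge0}z^ka^\top v_k=a^\top(V_x-z\Gamma)^{-1}a=\frac{j_\mu(z)}{1+xj_\mu(z)} .
\]
Parseval's identity then gives $a^\top Na=\Phi_\mu(x)$.

To bound the degree, write \eqref{eq:lyap} in an orthonormal basis of $\mathcal Q$ that starts with $a/|a|$. It is a
linear system for the entries $N_{jk}$, $j\le k$. The variable $x$ occurs only in the diagonal coefficients that belong
to the unknowns $N_{1k}$. It occurs quadratically for $k=1$ and linearly otherwise. By Cramer's rule, $\Phi_\mu$ is
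rational of degree at most $\dim\mathcal Q+1\le r/2+2$.

It remains to identify the Bayes risk. Extend $N$ by zero, and put $M:=x(N+SNS^\top)$. Since $NS^\top a=0$, we have
\[
 V_xMV_x+SMS=x\,aa^\top,\qquad a^\top Ma=x\,\Phi_\mu(x).
\]
We use $g$, $\omega$ and $\|\cdot\|_0$ from Appendix~\ref{app:stable}, with the present value of $x$. Under $\omega$, the
observables $X$ are in the state $N(0,V_x+\ii S)$. Let $Y:=\sum_{j,k}M_{jk}X_jX_k-\Tr MV_x$, and let
$Z=e^{\ii\eta\cdot X}$. Wick's formula gives
\[
 \tfrac12\,\omega(YZ+ZY)=-\eta^\top(V_xMV_x+SMS)\eta\;\omega(Z)=-x(a^\top\eta)^2\,\omega(Z)
 =\omega\bigl((g^2-1)Z\bigr).
\]
Hence $Y-(g^2-1)$ is orthogonal to $\CCR(S)$ with respect to $\|\cdot\|_0$. Diagonalizing $M$ and truncating each square
shows that $Y$ is a limit of selfadjoint elements of $\CCR(S)$. Consequently
\[
 \inf_{Z=Z^*\in\CCR(S)}\|Z-(g^2-1)\|_0^2=2-\omega\bigl((g^2-1)Y\bigr)=2-2x\,a^\top Ma=2-2x^2\Phi_\mu(x).
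\]
If a POVM with bounded outcomes has first moment operator $Z$, its second moment operator is at least $Z^2$. Equality
holds for the spectral measure of $Z$. The infimum above is therefore $\mathcal B(x)$. \qed

\subsection{Proof of Lemma \ref{lem:stable2}}

Let $u=g^2-1$ and $\tilde u=\min\{u,8L\}$, where $h=\sqrt x\,g$. Then
\[
 \mathbb E(u-\tilde u)^2\le C\,\mathbb E\,e^{(u-8L)/4}\le C\eps^2 .
\]
In either model, the square roots of the Bayes risks for $u$ and for $\tilde u$ thus differ by at most $C\eps$. Since
$\mathcal B\le2$, the risks themselves differ by at most $C\eps$.

In estimating $\tilde u$ we may clip all outcomes to $[-1,8L]$, and then the loss is at most $81L^2$. Given such a POVM
on $\G$, there is one on $\G'$ whose outcome laws differ from it by at most $\eps$ for $|h|\le1$. Also
$\Pr(|h|>1)\le e^{-1/(2x)}\le\eps$. The two mean square errors therefore differ by at most $C\eps L^2$. \qed

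\subsection{Proof of Lemma \ref{lem:newman}}

Put $G(u):=\log\coth(|u|/2)=2\sum_{k\ \mathrm{odd}}e^{-k|u|}/k$. Termwise integration gives
\begin{equation}\label{eq:G}
 \int_\R G(u)\,du=4\sum_{k\ \mathrm{odd}}\frac1{k^2}=\frac{\pi^2}2,\qquad
 \int_\R|u|\,G(u)\,du=4\sum_{k\ \mathrm{odd}}\frac1{k^3}\le\frac{\pi^2}2 .
\end{equation}
A root of $q$ at the origin contributes nothing to $\log|q(p)/q(-p)|$. A root $z\ne0$ contributes
\[
 \log\left|\frac{p-z}{p+z}\right|\le\log\frac{p+|z|}{\bigl|p-|z|\bigr|}=G(\log p-\log|z|).
\]
Summing over the roots and integrating proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:onesided}}

If $t\in\T_m$, take $f=(1-t\beta)^{-1}$. If $\eps_m\ge2$, take $f=1/2$. By the symmetry $\beta\mapsto-\beta$, we may thus
assume that $t=\tanh y$ with $y>0$, that $t\notin\T_m$, and that $\eps_m<2$.

Let $\ell:=\pi\sqrt m$. Write the nodes as $t_k=\tanh y_k$, where $-\ell=y_{-m}<\dots<y_0=0<\dots<y_m=\ell$. Consecutive
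$y_k$ are at most $\pi$ apart. Each interval between them has mass $1$ for the density
$\varrho(u):=\frac2{\pi^2}(\ell-|u|)_+$. Let $y_l\ge0$ be the largest node below $y$.

\medskip\noindent\emph{Construction of $f$.}
Put $\zeta=\tanh(y/2)$ and $\zeta_k=\tanh(y_k/2)$. With $\beta=(z+z^{-1})/2$, define
\[
 \Pi(z):=\prod_{k\ne l}\frac{z-\zeta_k}{1-\zeta_kz},\qquad
 E_1(\beta):=\frac{\Pi(z)+\Pi(z)^{-1}}{\Pi(\zeta)+\Pi(\zeta)^{-1}},\qquad
 E_2(\beta):=\frac{1-t_l/t}{1-t_l\beta},\qquad E:=E_1E_2 .
\]
We have $\Pi(1/z)=1/\Pi(z)$ and $(z-\zeta_k)(1-\zeta_kz)=z(1+\zeta_k^2)(1-t_k\beta)$. Hence $E$ is a real polynomial in
$\beta$ of degree at most $2m$, divided by $\prod_k(1-t_k\beta)$. The point $z=\zeta$ corresponds to $\beta=1/t$, so
$E(1/t)=1$. By partial fractions,
\[
 f(\beta):=\frac{1-E(\beta)}{1-t\beta}
\]
has the required form. The left side of \eqref{eq:onesided} equals $(1-E^2)/(1-t\beta)$. It therefore suffices to prove
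that
\begin{equation}\label{eq:goal}
 E^2\,(1-t\beta)\le\eps_m(1-E^2)\qquad\text{on }[-1,1].
\end{equation}
On this interval $|z|=1$, so $|E_1|\le\min\{1,2|\Pi(\zeta)|\}$. Also $0\le E_2\le1$.

\medskip\noindent\emph{Estimate of $E_1$.}
We claim that, on $[-1,1]$,
\begin{equation}\label{eq:E1}
 E_1^2\,(1-t_l)\le\eta:=Cm^2e^{-2\ell}.
\end{equation}
Since $1-t_l\le2e^{-2y_l}$, this is clear if $l=m$. Suppose that $l<m$. Then
$-\log|\Pi(\zeta)|=\sum_{k\ne l}G(y-y_k)$. To each interval between consecutive nodes outside $[y_{l-1},y_{l+1}]$, assign
its endpoint nearer to $y$. These endpoints are distinct and differ from $y_l$. Since $G(u)$ decreases in $|u|$,
\[
 -\log|\Pi(\zeta)|\ge\int_\R G(y-u)\varrho(u)\,du-\int_{y_{l-1}}^{y_{l+1}}G(y-u)\varrho(u)\,du .
\]
By \eqref{eq:G} and $\varrho(u)\ge\frac2{\pi^2}(\ell-y-|u-y|)$, the first integral is at least $\ell-y-1$. In the second, the
total mass is $2$, the density is at most $\ell$, and
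\[
 G(u)\le\log\Bigl(1+\frac2{|u|}\Bigr)\le\log(1+2\ell)+\log^+\frac1{\ell|u|}.
\]
So the second integral is at most $2\log(1+2\ell)+2$. It follows that $|\Pi(\zeta)|\le Cm\,e^{y-\ell}$. Together with
$y\le y_l+\pi$, this proves \eqref{eq:E1}.

\medskip\noindent\emph{Proof of \eqref{eq:goal}.}
Choose $C_0$ so that $\eps_m=8\eta$. Then $\eta<1/4$. If $t_l<1/2$, then $E^2\le2\eta\le1/2$, and
\[
 E^2(1-t\beta)\le4\eta\le8\eta\,(1-E^2).
\]
If $t_l\ge1/2$, we use the identity $E_2\,(1-t\beta)=(t/t_l-1)(1-E_2)$. It gives
\[
 E^2(1-t\beta)\le E_1^2E_2\,(1-t\beta)\le2E_1^2(1-t_l)(1-E_2)\le2\eta\,(1-E^2).
\]
This proves \eqref{eq:goal} in both cases. \qed

\subsection{Proof of Lemma \ref{lem:stieltjes}}

\noindent\emph{Choice of $\mathcal X$.}
Let $N:=2\nu+4$ and $p_0:=\sqrt{x_0/2}$. Choose $p_1,\dots,p_N\in[0,p_0]$ to maximize
\[
 \prod_kp_k^{2\gamma}\prod_{j<k}\left|\frac{p_j-p_k}{p_j+p_k}\right| ,
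\]
where the product is read as $0$ if some $p_k$ vanishes. The maximizing points are positive and distinct. Put
$B_k:=\prod_{j\ne k}|p_k-p_j|/(p_k+p_j)$, and define $\lambda_k\ge0$ by $p_k^{2\gamma}B_k=p_0^{2\gamma}e^{-\lambda_k}$. By
maximality in $p_k$, the polynomial $q(p)=\prod_{j\ne k}(p+p_j)$ satisfies
\[
 \log\left|\frac{q(p)}{q(-p)}\right|\ge\lambda_k-2\gamma u\qquad\text{for }p=p_0e^{-u},\ u\ge0 .
\]
Lemma~\ref{lem:newman} gives $\lambda_k^2/(4\gamma)\le\pi^2N/2$. Thus
\begin{equation}\label{eq:fekete}
 p_k^{2\gamma}B_k\ge\tfrac14x_0^2\,e^{-2\pi\sqrt{\gamma(\nu+2)}}\qquad(1\le k\le N).
\end{equation}
Put $\xi_k:=p_k^2$ and $\mathcal X:=\{\xi_k/(1-\xi_k):1\le k\le N\}\subset(0,x_0]$.

\medskip\noindent\emph{Elimination of $R$.}
Let $\eta$ be the maximum in the statement. Substitute $\xi=x/(1+x)$ and $v=y/(1-y)$. Then
\[
 (1+x)\int_0^1\frac{\sigma(y)\,dy}{x+y}=\int_0^\infty\frac{\tilde\sigma(v)\,dv}{\xi+v},\qquad
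 \tilde\sigma(v):=\frac{\sigma(y)}{1+v}\ge\frac{\kappa\,v^{\gamma-2}}{1+v}.
\]
Also $(1+x)R(x)=P(\xi)/Q(\xi)$ with coprime real polynomials of degree at most $\nu+1$. These two functions differ by at
most $\eta/\xi_k^2$ at $\xi_k$. Put $a_k:=Q(\xi_k)^2/\prod_{j\ne k}(\xi_j-\xi_k)$. Since $PQ$ and $Q^2$ have degree at most
$N-2$, Lagrange interpolation gives
\[
 \sum_ka_k\frac{P(\xi_k)}{Q(\xi_k)}=0,\qquad
 \sum_k\frac{a_k}{\xi_k+v}=\frac{Q(-v)^2}{\prod_k(\xi_k+v)} .
\]
Therefore
\begin{equation}\label{eq:I}
 0<\mathcal I:=\int_0^\infty\frac{Q(-v)^2}{\prod_k(\xi_k+v)}\,\tilde\sigma(v)\,dv
 \le\eta\sum_k\frac{|a_k|}{p_k^4}.
\end{equation}

\medskip\noindent\emph{Estimate of $a_k$.}
The function
\[
 f(p):=\frac{Q(p^2)\,p^{\gamma-3/2}}{(1+p)\prod_k(p+p_k)}
\]
is holomorphic for $\re p>0$. It is $O(|p|^{\gamma-3/2})$ at $0$ and $O(|p|^{-2})$ at infinity. The substitution $v=s^2$ shows
that $\mathcal I\ge\kappa\int_\R|f(\ii s)|^2ds$. Cauchy's formula on the imaginary axis and the Schwarz inequality give
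\[
 f(p_k)^2\le\frac1{4\pi p_k}\int_\R|f(\ii s)|^2ds\le\frac{\mathcal I}{4\pi\kappa p_k}.
\]
Since $\prod_{j\ne k}|\xi_j-\xi_k|=B_k\prod_{j\ne k}(p_j+p_k)^2$ and $p_k\le1$,
\[
 |a_k|=\frac{4(1+p_k)^2p_k^{5-2\gamma}f(p_k)^2}{B_k}
 \le\frac{4\,p_k^4\,\mathcal I}{\pi\kappa\,p_k^{2\gamma}B_k}.
\]
Insert this into \eqref{eq:I} and cancel $\mathcal I$. We obtain $\eta\ge\frac{\pi\kappa}{4N}\min_kp_k^{2\gamma}B_k$, and
\eqref{eq:fekete} completes the proof. \qed

\end{document}
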